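# Which Representations of Uncertainty Support Bayesian Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of uncertainty *supports Bayesian networks* if every network, with any choice of tables, represents exactly one belief state. It is shown that this happens if and only if the belief states are, up to isomorphism, the distributions with values in a commutative semifield. No ordering, sum rule, or product rule is assumed. The representations of this kind that describe belief by finitely many real parameters, with continuous or explicitly definable operations, are then classified in every dimension. Each is given by a finite forest whose nodes are ranking functions, except that a leaf may be a probability measure, possibly carrying infinitesimal perturbations.

## 1. Introduction

Bayesian networks were designed for probability (Pearl, 1988), but they also work for ranking functions (Spohn, 1988), possibility measures, and indexed sets of probability measures. Halpern (2001) explained what these examples share. They are *algebraic conditional plausibility measures*, meaning that they have suitable analogues of addition and multiplication. He asked which properties a representation of uncertainty needs in order to use Bayesian networks, proved that his conditions suffice, and left their necessity open. A second question lies behind this one: is the list of examples short because others have been overlooked, or because there are no others?

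Much is known about sufficient conditions (Darwiche & Ginsberg, 1992; Wilson, 1994; Friedman & Halpern, 1995; Pralet, Verfaillie, & Schiex, 2007). Recent treatments use semirings (Hannula, 2023; Vaccarino, 2026) or Markov categories (Fritz & Klingler, 2023). Garner (2018) studies abstractly the decomposition of a distribution into a marginal and conditionals. Results in the converse direction start with considerable structure. Cox (1946) assumes that a degree of belief is one real number, and that conjunction and negation act functionally on these numbers. The first assumption excludes multidimensional theories from the outset (Van Horn, 2003). Westerbaan, Westerbaan, and van de Wetering (2020) allow partial orders, but assume a multiplication and a cancellative addition, which excludes ranking functions.

In this paper I answer both questions, in the setting where tables may be filled in freely and conditioning is defined on every nonempty event. There are two main results.

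The first (Theorem 4.1) assumes only that belief states can be conditioned and marginalized consistently. It says that they support Bayesian networks exactly when they are distributions over a commutative semifield. Two networks, each with two nodes, already force this. Halpern's algebraic conditions are therefore necessary, up to a recoding of the plausibility values. It also follows that no representation supporting Bayesian networks can distinguish a fair coin from symmetric ignorance about a coin.

The second (Theorem 5.2) lists all the possibilities when belief in a proposition is described by finitely many real numbers. If the operations are continuous, a belief state is a finite list of ranking functions and probability measures, the latter possibly with nilpotent infinitesimals. If the operations are only required to be given by formulas, these components may also be nested lexicographically, and nothing else can occur. This is an analogue of Cox's theorem in arbitrary finite dimension. To my knowledge, both results are new.

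Section 2 gives the definitions and Section 3 the examples. Section 4 derives the sum and product rules from independence. Section 5 states the classification and some consequences, and Section 6 concludes. The classification is proved in the appendix.

## 2. Calculi of Uncertainty

### 2.1 Belief States

All sets of worlds are finite and nonempty. A *partial surjection* from $W$ to $W'$ is a function $f$ from a subset of $W$ onto $W'$. It describes the act of learning that the true world $w$ is in the domain of $f$ and then attending only to $f(w)$.

**Definition 2.1:** A *calculus* $\mathcal C$ assigns to each $W$ a nonempty set $\mathcal C(W)$ of *states*, and to each partial surjection $f$ from $W$ to $W'$ a map $f_*:\mathcal C(W)\to\mathcal C(W')$, such that

C1. $\mathrm{id}_*=\mathrm{id}$ and $(g\circ f)_*=g_*\circ f_*$;

C2. if $W$ has one element, then so does $\mathcal C(W)$.

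An *isomorphism* of calculi is a family of bijections $\mathcal C(W)\to\mathcal C'(W)$ commuting with all the maps $f_*$. ∎

Conditioning on $V\subseteq W$ is the case where $f$ is the identity on $V$, and marginalization is the case where $f$ is total. Worlds on which an agent cannot condition are left out of $W$.

**Conditional plausibility measures:** A conditional plausibility measure (cpm) assigns values $\mathrm{Pl}(U|V)$ in a partially ordered set with least element $\bot$ and greatest element $\top$. It is monotone in $U$ and satisfies $\mathrm{Pl}(\emptyset|V)=\bot$, $\mathrm{Pl}(W|V)=\top$, and $\mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V|V)$. Here $V$ ranges over all nonempty sets. Any class of cpms that has a member on each $W$ and is closed under
$$(f_*\mathrm{Pl})(U|V)=\mathrm{Pl}(f^{-1}U\mid f^{-1}V)$$
is a calculus.

### 2.2 Bayesian Networks

Suppose that $W$ is the product of the finite ranges of some random variables, and let $p\in\mathcal C(W)$. For disjoint sets of variables $\mathbf X$ and $\mathbf Z$, write $p(\mathbf X|\mathbf z)$ for the state obtained by conditioning on $\mathbf Z=\mathbf z$ and marginalizing to $\mathbf X$. Following Halpern, I use a symmetric definition of independence: $\mathbf X$ and $\mathbf Y$ are *independent given* $\mathbf Z$ if, for all values $\mathbf x,\mathbf y,\mathbf z$,
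$$p(\mathbf X|\mathbf y,\mathbf z)=p(\mathbf X|\mathbf z)\quad\text{and}\quad p(\mathbf Y|\mathbf x,\mathbf z)=p(\mathbf Y|\mathbf z).$$

**Definition 2.2:** A *quantitative Bayesian network* is a dag on the variables with a table for each variable $X$. The table gives a state $\theta_{X|\mathbf z}$ on the range of $X$ for each setting $\mathbf z$ of the parents of $X$. The network *represents* $p$ if each $X$ is independent of its other nondescendants given its parents, and $p(X|\mathbf z)=\theta_{X|\mathbf z}$ for all $\mathbf z$. A calculus *supports Bayesian networks* if every such network represents exactly one state. ∎

Halpern's tables, and his definition of independence, mention only the plausibilities of individual values of variables. If every network represents a unique cpm in his sense, then the one-node networks show that a cpm is determined by its values on singletons, and his definitions agree with those above.

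Uniqueness for the network $X\to Y$ and existence for the two-node network with no edge give the following properties.

Net1. A state on $W\times W'$ is determined by its marginal on $W$ and its conditionals on $W'$ given each $w\in W$.

Net2. For $p\in\mathcal C(W)$ and $q\in\mathcal C(W')$, there is a state on $W\times W'$ with marginals $p$ and $q$, whose conditional given each $w\in W$ is $q$, and whose conditional given each $w'\in W'$ is $p$.

## 3. Algebraic Calculi

**Definition 3.1:** A *semifield* is an abelian group $(K,\cdot,1)$ with a commutative, associative addition over which multiplication distributes. No zero is required. The calculus $\mathcal C_K$ has as states the functions $\mu:W\to K$ with $\sum_w\mu(w)=1$. Writing $\mu(U)=\sum_{w\in U}\mu(w)$, its maps are
$$(f_*\mu)(w')=\mu(f^{-1}(w'))/\mu(\operatorname{dom}f).\qquad ∎$$

Write $x\le y$ if $x=y$ or $x+z=y$ for some $z\in K$. This is a partial order (Lemma A.1). Adjoin a least element $0$, neutral for addition and absorbing for multiplication, and put $\mu(\emptyset)=0$. Each state then gives a cpm
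$$\mathrm{Pl}_\mu(U|V)=\mu(U\cap V)/\mu(V)$$
with values in $D_K=\{0\}\cup\{x\in K:x\le1\}$.

Halpern's conditions Alg1–4 ask for operations $\oplus$ and $\otimes$ such that $\oplus$ computes the plausibility of a disjoint union, $\otimes$ satisfies the chain rule, $\otimes$ distributes over $\oplus$, and factors other than $\bot$ cancel from inequalities. The last two are required only for tuples of values that arise from the measure.

**Proposition 3.2:** *$\mathcal C_K$ supports Bayesian networks, and every $\mathrm{Pl}_\mu$ satisfies Alg1–4.*

**Proof:** Given a network, let $\mu(w)$ be the product of the table entries selected by $w$. Sum out childless nodes one at a time. This shows that $\mu$ is a state, and that its marginal on any set of nodes closed under parents is the product of the tables of those nodes. Thus, if $\mathbf z$ is a setting of the parents of $X$ and $\mathbf y$ a setting of its other nondescendants, then
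$$\mu(x,\mathbf y,\mathbf z)=\theta_{X|\mathbf z}(x)\,\mu(\mathbf y,\mathbf z).$$
Summing over $\mathbf y$ and dividing gives the required table entries and both halves of independence. Conversely, every state represented by the network satisfies this equation. Summing out the nondescendants that follow $X$ in a topological order, and using induction on that order, recovers the product formula.

For Alg1–4, let $\otimes$ be multiplication. Let $a\oplus b$ be $a+b$ if this is in $D_K$, and $1$ otherwise. The second case never arises for disjoint events, so the four conditions follow from the semifield laws. ∎

**Probability and sets of probabilities:** The semifield $\mathbb R_{>0}$ gives positive probability measures. Its power $\mathbb R_{>0}^I$ gives families of them indexed by $I$, as in Halpern's representation $\mathrm{Pl}_{\mathcal P}$.

**Ranking functions and possibility measures:** The semifield $(\mathbb R,\min,+)$ gives real-valued ranking functions. The map $\kappa\mapsto e^{-\kappa}$ identifies these with positive possibility measures, conditioned by division.

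**Perturbed probabilities:** By a *local algebra* I mean a finite-dimensional commutative real algebra $A=\mathbb R\oplus\mathfrak m$, where $\mathfrak m$ is a nilpotent ideal. The set $A^+$ of elements with positive real part is a semifield. For $A=\mathbb R[\epsilon]/(\epsilon^k)$, a state is a probability measure together with its first $k-1$ derivatives in a parameter.

These examples can be combined.

**Definition 3.3:** A *labeled forest* $T$ is a finite rooted forest in which each node is either a *rank node* or a *probability node*. Each probability node $t$ is a leaf and is labeled by a local algebra $A_t$. The *dimension* of $T$ is the number of rank nodes plus $\sum_t\dim A_t$.

An element $x$ of $K_T$ has a coordinate $x_t\in\mathbb R$ at each rank node and a coordinate $x_t\in A_t^+$ at each probability node. To multiply, add the rank coordinates and multiply the others. To find $(x+y)_t$, compare $x$ and $y$ lexicographically on the proper ancestors of $t$, starting at the root.

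- If one is strictly smaller, take its coordinate at $t$.
- If they tie, take $\min(x_t,y_t)$ at a rank node and $x_t+y_t$ at a probability node. ∎

However a finite sum is bracketed, its coordinate at $t$ is the minimum or sum over those terms that are lexicographically least on the proper ancestors of $t$. Multiplication by a fixed element does not change which terms these are. Thus $K_T$ is a semifield. Write $\mathcal C_T$ for its calculus.

If $T$ has no edges, a state is a list of ranking functions and perturbed probability measures, each updated separately. A rank node with one child labeled $\mathbb R$ gives ranked probabilities (Spohn, 2012), in which probability is used to compare worlds of equal rank.

## 4. Independence and Odds

**Theorem 4.1:** *For a calculus $\mathcal C$, the following are equivalent:*

(a) *$\mathcal C$ supports Bayesian networks;*

(b) *$\mathcal C$ satisfies Net1 and Net2;*

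(c) *$\mathcal C$ is isomorphic to $\mathcal C_K$ for some semifield $K$.*

*The semifield is unique up to isomorphism.*

We have seen that (c) implies (a) and that (a) implies (b). Assume Net1 and Net2 until the end of the proof. Write $p\times q$ for the state in Net2, which is unique by Net1.

**Lemma 4.2:** *Exchanging coordinates takes $p\times q$ to $q\times p$. For partial surjections $f$ and $g$, we have $(f\times g)_*(p\times q)=f_*p\times g_*q$. Finally, $(p\times q)\times r=p\times(q\times r)$.*

**Proof:** The first claim is immediate from Net1. It follows that $p\times q$ is characterized by either marginal together with the conditionals given that coordinate.

For the second claim, it suffices by symmetry and C1 to take $g=\mathrm{id}$, with $f$ either a conditioning map or total. If $f$ is a conditioning map, the left side has first marginal $f_*p$ and conditionals $q$. If $f$ is total, it has second marginal $q$ and conditionals $f_*p$. In both cases it is $f_*p\times q$.

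Lastly, $(p\times q)\times r$ has first marginal $p$. By the second claim, its conditional given any value of the first coordinate is $q\times r$. Now apply Net1. ∎

Let $K=\mathcal C(\{\mathsf h,\mathsf t\})$ be the set of states of belief about a coin. Let $\bar x$ be the result of exchanging $\mathsf h$ and $\mathsf t$ in $x$, and call $x$ *fair* if $\bar x=x$. For disjoint nonempty events $U$ and $V$, define the *odds* $[U:V]_p\in K$ as $f_*p$, where $f$ sends $U$ to $\mathsf h$ and $V$ to $\mathsf t$ and is undefined elsewhere. Define
$$x\cdot y=[\mathsf{hh}:\mathsf{tt}]_{x\times y}.$$
By Lemma 4.2,
$$[U\times U':V\times V']_{p\times q}=[U:V]_p\cdot[U':V']_q,\qquad [U\times U':V\times U']_{p\times q}=[U:V]_p, \tag{1}$$
whenever $U'$ is nonempty and the right side is defined. The second equation has a counterpart for the other coordinate.

The key step is that fair odds between two worlds make them interchangeable in the entire state.

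**Lemma 4.3:** *If $[a:b]_p$ is fair, then the transposition of $a$ and $b$ fixes $p$. Consequently, if $U_1,U_2,U_3$ are disjoint and nonempty and $[U_2:U_3]_p$ is fair, then $[U_1:U_2]_p=[U_1:U_3]_p$.*

**Proof:** Let $u=[a:b]_p$, and let $m:W\to W'$ merge $a$ and $b$ into one world $c$. Define $g:W\times\{\mathsf h,\mathsf t\}\to W'\times\{\mathsf h,\mathsf t\}$ by
$$g(a,i)=(c,\mathsf h),\qquad g(b,i)=(c,\mathsf t),\qquad g(w,i)=(w,i)\ \text{ for }w\ne a,b.$$
The state $g_*(p\times u)$ has first marginal $m_*p$, and its conditional given any world of $W'$, including $c$, is $u$. By Net1 it equals $m_*p\times u$.

Let $k(c,\mathsf h)=a$, $k(c,\mathsf t)=b$, and $k(w,i)=w$ otherwise. Then $k\circ g$ is the projection to $W$, so
$$p=k_*(m_*p\times[a:b]_p).$$
The transposition preserves $m_*p$ and replaces $u$ by $\bar u=u$, so it preserves $p$. For the last claim, first map $U_1,U_2,U_3$ to three worlds. ∎

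The next proof uses von Neumann's (1951) device for obtaining a fair coin from two tosses of a biased one.

**Lemma 4.4:** *$(K,\cdot)$ is an abelian group. Its identity is the unique fair state, and the inverse of $x$ is $\bar x$. For disjoint nonempty $U_1,U_2,U_3$,*
$$[U_1:U_2]_p\cdot[U_2:U_3]_p=[U_1:U_3]_p. \tag{2}$$

**Proof:** Commutativity and associativity follow from Lemma 4.2 and (1). If $u$ is fair, then $[\mathsf{tt}:\mathsf{th}]_{y\times u}=\bar u$ is fair, so Lemma 4.3 gives
$$y\cdot u=[\mathsf{hh}:\mathsf{tt}]_{y\times u}=[\mathsf{hh}:\mathsf{th}]_{y\times u}=y.$$
Thus every fair state is an identity. Since $x\times x$ is invariant under exchange of coordinates, $x\cdot\bar x=[\mathsf{ht}:\mathsf{th}]_{x\times x}$ is fair. This proves the claims about the group.

For the same reason, $[U_2\times U_3:U_3\times U_2]_{p\times p}$ is fair. By Lemma 4.3,
$$[U_1\times U_2:U_2\times U_3]_{p\times p}=[U_1\times U_2:U_3\times U_2]_{p\times p}.$$
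By (1), this is (2). ∎

By Lemma 4.4, each state $p$ has *weights* $\mu:W\to K$, unique up to a common factor, with $[a:b]_p=\mu(a)/\mu(b)$ for $a\ne b$. Conditioning restricts the weights. By (1), the weights of a product state are the products of the weights.

**Lemma 4.5:** *Every $\mu:W\to K$ is a system of weights for exactly one state.*

**Proof:** A state $x\in K$ has weights $(x,1)$. Form the product of the coins $\mu(w)$, one for each $w\in W$. The outcome in which only coin $w$ lands heads has weight $\mu(w)$. Conditioning on these outcomes proves existence.

Suppose that $p$ and $q$ both have weights $\mu$. Fix $w_0\in W$, let $r=p\times q\times1$, and consider the distinct worlds
$$a_w=(w,w_0,\mathsf h),\qquad b_w=(w_0,w,\mathsf t)\qquad(w\in W).$$
The worlds $a_w$ and $b_w$ have equal weight, so their transposition fixes $r$ by Lemma 4.3. Hence the product of all these transpositions fixes $r$. It exchanges the partial surjections $a_w\mapsto w$ and $b_w\mapsto w$, which take $r$ to $p$ and $q$ respectively. Thus $p=q$. ∎

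**Proof of Theorem 4.1:** Define $x+y$ to be $[\{a,b\}:c]$ in the state on $\{a,b,c\}$ with weights $(x,y,1)$. By Lemma 4.5, this is well defined and commutative. In the state on $\{a,b,c,d\}$ with weights $(x,y,z,1)$, equation (2) gives
$$x+y=[\{a,b\}:d]=[\{a,b\}:c]\cdot[c:d]=(x/z+y/z)\,z,$$
which is distributivity. It follows that, in any state, merging two worlds adds their weights and leaves the other weights unchanged. Merging $a,b,c$ in two different orders in the four-world state proves associativity.

Every partial surjection is a composite of a conditioning map, merges, and a bijection. So normalizing weights to have sum $1$ gives an isomorphism $\mathcal C\cong\mathcal C_K$. Applying the construction to $\mathcal C_{K'}$ returns $K'$, via $\mu\mapsto\mu(\mathsf h)/\mu(\mathsf t)$. This proves uniqueness. ∎

We can now say in what sense Halpern's conditions are necessary.

**Corollary 4.6:** *If a calculus of cpms supports Bayesian networks, then it is isomorphic to a calculus of cpms satisfying Alg1–4. The isomorphism applies one fixed bijection to all pairs $(\mathrm{Pl}(U|V),\mathrm{Pl}(\overline U|V))$ with $\emptyset\ne U\cap V\ne V$.*

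**Proof:** A cpm on two worlds is determined by its two unconditional singleton values. So such a pair specifies precisely the odds $x=[U\cap V:V-U]$. The corresponding pair for $\mathrm{Pl}_\mu$ is $(x/(1+x),1/(1+x))$. Apply Proposition 3.2. ∎

The recoding cannot be omitted. Necessity measures, defined by $N(U|V)=1-\mathrm{Poss}(\overline U|V)$ with conditioning by division, form a calculus isomorphic to that of ranking functions. But let three worlds be equally possible. Any two of them have necessity $0$ separately and together. Conditional on their union, they have necessity $0$ separately and $1$ together. So no operation $\oplus$ exists.

**Corollary 4.7:** *Suppose that $\mathcal C$ supports Bayesian networks. Then exactly one state on $W$ is invariant under all permutations of $W$. Moreover, either every $\mathcal C(W)$ is a singleton, or there are infinitely many states on two worlds.*

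**Proof:** An invariant state of $\mathcal C_K$ is constant, and normalization determines the constant. The second claim holds because $K$ is torsion-free (Lemma A.1). ∎

Belief functions, lower probabilities, and unindexed sets of probabilities are valued partly because they distinguish a fair coin from a coin of unknown bias. Both states are symmetric, so no conditioning rule can make any of these into a calculus supporting Bayesian networks. Indexed families escape the argument, since exchanging heads and tails changes the family unless every member is fair. Liell-Cock and Staton (2025) similarly use names for the sources of imprecision to recover commutativity.

## 5. Finite-Dimensional Calculi

Suppose that $\mathcal C$ supports Bayesian networks. Its semifield is described by three *basic operations* on beliefs about coins:
$$x^{-1}=\bar x,\qquad xy=[\mathsf{hh}:\mathsf{tt}]_{x\times y},\qquad x+y=[\{\mathsf{ht},\mathsf{th}\}:\mathsf{tt}]_{x\times y}.$$
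Regularity needs to be assumed only for these.

**Definition 5.1:** $\mathcal C$ is *continuous of dimension $d$* if $K$ has a Hausdorff topology with finitely many connected components, in which the basic operations are continuous and some nonempty open set is homeomorphic to $\mathbb R^d$.

$\mathcal C$ is *definable of dimension $d$* if $K$ can be identified with a $d$-dimensional subset of some $\mathbb R^n$ so that it and the basic operations are definable in an o-minimal expansion of the real field. ∎

Definability covers everything that can be written with arithmetic, $\exp$, $\log$, $\max$, $\min$, case distinctions, and quantifiers over the reals (Wilkie, 1996). It does not require continuity. Neither definition assumes monotonicity or differentiability.

**Theorem 5.2:** *Suppose that $\mathcal C$ supports Bayesian networks.*

(a) *$\mathcal C$ is definable of dimension $d$ iff $\mathcal C\cong\mathcal C_T$ for a labeled forest $T$ of dimension $d$.*

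(b) *$\mathcal C$ is continuous of dimension $d$ iff $\mathcal C\cong\mathcal C_T$ for a labeled forest $T$ of dimension $d$ with no edges.*

**Proof:** The proof occupies Appendix A. ∎

Several earlier results are related to the algebraic content of this theorem. Homogeneous associative operations on the half-line have been studied since Bohnenblust (1940). Forests describe finite-dimensional vector lattices (Schaefer, 1974; Wortel, 2018), a fact used in the proof, and also finitely generated idempotent semifields (Kala, 2017). Fritz (2023) analyzes the order of a semifield through its real and tropical homomorphisms. Theorem 5.2 determines the semifield itself, including its infinitesimals and the way its probabilistic and ranking parts fit together.

**Corollary 5.3:** *Among continuous or definable calculi that support Bayesian networks, the only ones of dimension 1 are probability and real-valued ranking. In dimension 2 there are exactly six. Four are continuous:*

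- *two probability measures;*
- *two ranking functions;*
- *one probability measure and one ranking function;*
- *a probability measure with a first-order perturbation.*

*The other two are lexicographically ordered pairs of ranks, and ranked probabilities.*

**Proof:** List the forests, noting that the local algebras of dimension at most 2 are $\mathbb R$ and $\mathbb R[\epsilon]/(\epsilon^2)$. The six semifields are distinguished by the ring $A$ of Lemma A.2, which for $K_T$ is $\prod_tA_t$, and by whether $\le$ is total. ∎

Thus, in dimension 1, probability is singled out by the requirement that two of three interchangeable worlds do not have fair odds against the third. Halpern (1999) showed that Cox's argument fails on a fixed finite set of worlds. That difficulty does not arise here, because a calculus is defined on all finite sets and Net2 supplies the states that the argument needs.

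## 6. Conclusion

If every Bayesian network is to determine a belief state, then the sum and product rules are forced. With finitely many real parameters and continuous or definable operations, probability and ranking are the only ingredients. They can be combined only through lists, infinitesimal perturbations, and lexicographic nesting.

Three boundaries of these results should be noted. First, the tables are unrestricted. Possibility measures with min-based conditioning fail Net2, and Halpern accommodates them by restricting the tables.

Second, the symmetry of independence matters. Take weights that are upper triangular matrices with positive diagonal, and condition by $\mu(V)^{-1}\mu(w)$. This calculus satisfies Net1, but Net2 would force the weights of different states to commute.

Third, integer-valued ranks are covered by Theorem 4.1, but their semifield is countably infinite and falls outside Theorem 5.2. I have not classified the calculi that arise when these restrictions are relaxed.

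## Appendix A. Proofs

This appendix proves Theorem 5.2. Besides the Baire category theorem, Brouwer's fixed-point theorem, and invariance of domain, it uses the following results.

F1. A Hausdorff, locally Euclidean topological group is a Lie group (Montgomery & Zippin, 1955). If it is abelian and torsion-free and has finitely many components, it is therefore a vector group $\mathbb R^d$. Indeed, the identity component has no torus factor, and it is divisible, so it splits off with a finite complement.

F2. A $d$-dimensional group definable in an o-minimal expansion of the real field has a Hausdorff group topology with a finite atlas of definable charts onto open subsets of $\mathbb R^d$ (Pillay, 1988). Definable sets have finitely many components, and the domain of a definable map is a finite union of cells on each of which it is continuous (van den Dries, 1998).

F3. Every finite-dimensional real vector lattice is isomorphic to $\mathbb R^{T_0}$ for a finite rooted forest $T_0$, where $f\ge0$ iff the first nonzero coordinate of $f$, if any, along each path from a root is positive (Schaefer, 1974; Wortel, 2018, Theorem 3.5). In this lattice, the restriction of $f\wedge g$ to such a path is the lexicographic minimum of the two restrictions.

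The first two lemmas hold in every semifield. They are largely standard (Vechtomov & Cheraneva, 2008; Fritz, 2023), and I include proofs for completeness. A positive integer $n$ also denotes the element $1+\cdots+1$ of $K$. The relation $\le$ is clearly transitive and compatible with addition and multiplication.

**Lemma A.1:** *The relation $\le$ is antisymmetric, and $x^n\le y^n$ implies $x\le y$. In particular, the group $K$ is torsion-free.*

**Proof:** For antisymmetry, it suffices after scaling to show that $1+a+b=1$ implies $1+a=1$. Put $c=a+b$, $s=a/c$, and $s'=b/c$. Then $s+s'=1$, and
$$1+a=s(1+c)+s'=s+s'=1.$$
For the second claim, scale so that $x=1$, and put $z=1+y+\cdots+y^{n-1}$. If $1\le y^n$, then $z\le yz$, so $1\le y$. ∎

Define
$$O=\{x\in K:x\le n\text{ for some }n\},\qquad B=\{x\in K:x,x^{-1}\in O\}.$$
Both sets are closed under addition and multiplication, and $B$ is a group. By Lemma A.1, each contains $x$ whenever it contains a positive power of $x$. Also, $x\in O$ iff $1+x\in B$.

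**Lemma A.2:**

(a) *Addition in $B$ is cancellative, so $B$ embeds in its ring of differences $A$.*

(b) *The map $\pi:O\to A$ given by $\pi(x)=(1+x)-1$ preserves addition and multiplication and is the identity on $B$.*

(c) *Let $v:K\to L=K/B$ be the quotient map, with $L$ written additively. Then $L$ is a lattice-ordered group with $v(x+y)=v(x)\wedge v(y)$, and $v(x)\ge0$ iff $x\in O$.*

**Proof:** (a) Suppose that $x+z=y+z$ in $B$. By induction, $nx+z=ny+z$ for every $n$. Choose $n$ with $z\le nx$ and $z\le ny$. Adding suitable elements to both sides, if necessary, gives $nx+nx=ny+nx$ and $nx+ny=ny+ny$. Hence $2nx=2ny$, and $x=y$.

(b) The identities $(1+x)+(1+y)=(1+x+y)+1$ and $(1+x)(1+y)=1+(x+y+xy)$ hold in $B$. The first gives additivity, and the second then gives multiplicativity.

(c) If $b\in B$, then $1/n\le b\le n$ for some $n$, so $(x+y)/n\le x+by\le n(x+y)$. Hence addition descends to $L$. The resulting operation $\wedge$ is commutative, associative, and translation invariant. It is idempotent because $2\in B$. It is therefore the meet of a lattice order on the group $L$. Finally, $v(x)\wedge0=0$ iff $1+x\in B$. ∎

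If $B=\{1\}$, then $A$ is the zero ring, which I regard as the empty product of local algebras.

Call a semifield *Euclidean* if it is equipped with a group isomorphism $\log:K\to\mathbb R^d$, with inverse $\exp$, such that in the induced topology $K$ is a countable union of closed sets on each of which $x\mapsto1+x$ is continuous. A *subspace* of $K$ is the image under $\exp$ of a linear subspace. Baire's theorem gives:

(∗) Every nonempty relatively open subset of a subspace contains a nonempty relatively open set on which $x\mapsto1+x$ is continuous.

The next lemma is a weak form of a result of Banakh, Jabłońska, and Jabłoński (2019) on sums of continua.

**Lemma A.3:** *Suppose that $Q\subseteq\mathbb R^k$ is closed under vector addition and contains a path-connected set $S$ whose affine hull is $\mathbb R^k$. Then $Q$ has nonempty interior.*

**Proof:** We may assume that $k\ge1$. Choose affinely independent $s_0,\ldots,s_k\in S$, and use the vectors $e_i=s_i-s_0$ as a basis. Let $\gamma_i:[0,1]\to S$ be a path from $s_0$ to $s_i$. Define a continuous path $\Gamma_i:[0,n]\to Q$ by
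$$\Gamma_i(t)=js_i+\gamma_i(t-j)+(n-1-j)s_0\qquad(j\le t\le j+1,\ \ j=0,\ldots,n-1).$$
The difference $\Gamma_i(t)-ns_0-te_i$ is bounded independently of $n$. So for $t\in[0,n]^k$,
$$\textstyle\sum_i\Gamma_i(t_i)=kns_0+t+E(t),$$
where $E$ is continuous and $\|E\|_\infty\le M$ with $M$ independent of $n$. Take $n>2M$. For $y\in[M,n-M]^k$, the map $t\mapsto y-E(t)$ sends $[0,n]^k$ to itself, so it has a fixed point. Hence $kns_0+y\in Q$. ∎

In Lemmas A.4–A.7, $K$ is a Euclidean semifield.

**Lemma A.4:** *$B$ is a subspace.*

**Proof:** Since $\log B$ is a rational subspace, its closure $H$ is a real subspace. Put $F(u)=\log(1+\exp u)$. By (∗), $F$ is continuous on some open ball $\Omega$ of $H$. It maps $\log B$ into $\log B$, which is dense in $H$, so $F(\Omega)\subseteq H$. Since $F(-u)=F(u)-u$, it is also continuous and $H$-valued on $-\Omega$.

The set $Q=\{u\in H:\exp u\ge1\}$ is closed under vector addition and contains the path-connected set $S=F(\Omega)+F(-\Omega)$. Suppose that a linear functional $\ell$ on $H$ is constant on $S$. Then it is constant on each summand, so $\ell(u)=\ell(F(u))-\ell(F(-u))$ is constant on $\Omega$, and $\ell=0$. By Lemma A.3, $Q$ has nonempty interior in $H$.

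Choose $b\in B$ with $\log b$ in this interior. For $u\in H$ and large $n$, we have $\log b-u/n\in Q$, so $\exp u\le b^n$. Thus $\exp u\in O$. The same holds for $-u$, so $\exp u\in B$. ∎

Part of the next proof follows the idea of embedding a cancellative semigroup on a manifold in a Lie group (Brown & Houston, 1987).

**Lemma A.5:** *The ring $A$ is a finite product of local algebras $A_i$, and $B=\prod_iA_i^+$ both as a semifield and as a topological group.*

**Proof:** Let $k=\dim B$. We may assume that $k\ge1$.

*Addition on $B$ is continuous.* By (∗), $x\mapsto1+x$ is continuous on a dense open subset $\Omega$ of $B$. So addition is jointly continuous at every $(x,y)$ with $y/x\in\Omega$. The map $\tau_z(x)=z+x$ is injective on $B$ and continuous on $z\Omega$. By invariance of domain, its restriction to $z\Omega$ is an open embedding.

Given $x_0,y_0\in B$, choose $z\in B$ such that
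$$z\in y_0\Omega,\qquad y_0+z\in x_0\Omega,\qquad x_0+y_0\in z\Omega.$$
The first two conditions together define a dense open set, since $\tau_{y_0}$ is continuous and open on $y_0\Omega$. So does the third, and hence $z$ exists. The function $x+(y+z)=\tau_z(x+y)$ is continuous near $(x_0,y_0)$, and its value there lies in the open set $\tau_z(z\Omega)$. Since $\tau_z$ is injective on all of $B$, near $(x_0,y_0)$ we have
$$x+y=(\tau_z|_{z\Omega})^{-1}\bigl(x+(y+z)\bigr),$$
which is continuous.

*$A$ is a real vector space.* By invariance of domain, $(x,y)\mapsto(x,x+y)$ is an open embedding of $B^2$ in itself. Thus $\{(x,w)\in B^2:w-x\in B\}$ is open, and subtraction is continuous on it.

Use the translates $a+B$, for $a\in A$, as charts on $A$. The transition maps have the form $b\mapsto(b+c)-c'$ with $c,c'\in B$, so they are continuous and have open domains. Any finite subset of $A$ lies in a single chart, so $A$ is Hausdorff and connected. For $(b,b')$ near $(b_0,b_0')$,
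$$(a+b)-(a'+b')=(a-a'-b_0')+\bigl((b+b_0')-b'\bigr),$$
where the last term lies in $B$ and varies continuously. Hence $(A,+)$ is a topological group. It is torsion-free, because positive integers are units of $A$. By F1, it is $\mathbb R^k$.

*$A$ has the stated form.* Multiplication by $b\in B$ is additive on $A$ and continuous on the open set $B$, so it is linear. Since $A=B-B$, multiplication is bilinear, and $A$ is a finite-dimensional commutative real algebra. It is therefore a product of local rings with residue field $\mathbb R$ or $\mathbb C$.

The subgroup $B$ of units is open and connected, so it is the identity component of the group of units. A factor with residue field $\mathbb C$ has a connected group of units. If there were such a factor, $B$ would contain elements with coordinates $1$ and $-1$ in it, whose sum is not a unit. So every residue field is $\mathbb R$, and $B=\prod_iA_i^+$. ∎

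**Lemma A.6:** *$L$ is a finite-dimensional real vector lattice.*

**Proof:** By Lemma A.4, $L$ is a real vector space and $v\circ\exp$ is linear. Suppose that $f=v(x)\ge0$ and $f\ne0$. For positive rational $r$ we have $x^r\in O$, so $v(1+x^r)=0$. By (∗), the function $r\mapsto v(1+x^r)$ is continuous on some interval of positive reals, and hence vanishes there. Thus $rf\ge0$ on that interval. The positive cone is closed under positive rational multiples, so $rf\ge0$ for every real $r>0$. ∎

It remains to determine how $B$ and $L$ are joined.

**Lemma A.7:** *There is a labeled forest $T$ of dimension $d$ and a semifield isomorphism $K\to K_T$ that is a homeomorphism.*

**Proof:** By F3, identify $L$ with $\mathbb R^{T_0}$, with standard basis $(e_t)$. The nodes of $T_0$ will be the rank nodes. Fix a factor $A_i$ of $A$, and let $\pi_i:O\to A_i$ be the corresponding component of $\pi$.

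First, $\pi_i(x)\in A_i^+\cup\{0\}$ for every $x\in O$. If $\pi_i(x)$ is a unit, its real part is positive because it equals $\pi_i(x^{1/2})^2$. Otherwise, each $\pi_i(x^{1/n})$ lies in the nilpotent maximal ideal, and taking $n$ large gives $\pi_i(x)=0$.

Whether $\pi_i(x)=0$ depends only on $v(x)$, because $\pi_i(B)$ consists of units. Let
$$\Phi=\{v(x):x\in O,\ \pi_i(x)\ne0\}.$$
Then $0\in\Phi$, and for $f,g\ge0$,

- $f+g\in\Phi$ iff both $f$ and $g$ are in $\Phi$;
- $f\wedge g\in\Phi$ iff at least one of $f$ and $g$ is in $\Phi$.

In particular, $0\le g\le f\in\Phi$ implies $g\in\Phi$.

Put $J_i=\{t\in T_0:e_t\notin\Phi\}$. If $s$ is an ancestor of $t$, then $e_s\ge e_t$, so $J_i$ is closed under ancestors. If $s$ and $t$ are incomparable, then $e_s\wedge e_t=0\in\Phi$, so they are not both in $J_i$. Thus $J_i$ is empty or is a path starting at a root.

I claim that
$$\Phi=\{f\ge0:f\text{ vanishes on }J_i\}. \tag{3}$$
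If $f\ge0$ vanishes on $J_i$, then $f\le n\sum_{t\notin J_i}e_t$ for large $n$, so $f\in\Phi$. Otherwise, let $t$ be the first node of $J_i$ at which $f$ is nonzero. Then $f_t>0$, and $nf\ge e_t$ for large $n$. So $f\notin\Phi$, proving (3).

Let $K_i$ be the subspace of those $x$ for which $v(x)$ vanishes on $J_i$. By (3), $\pi_i$ maps $K_i\cap O$ multiplicatively into $A_i^+$. Decomposing $v(x)$ into its positive and negative parts shows that $K_i\cap O$ generates the group $K_i$. Hence $\pi_i$ extends from $K_i\cap O$ to a group homomorphism $K_i\to A_i^+$.

The convex cone $\log(K_i\cap O)$ spans $\log K_i$, so it has nonempty relative interior. By (∗) and Lemma A.5, the homomorphism is continuous on a nonempty open set, and hence everywhere. The group $A_i^+$ is a vector group under the algebra logarithm, so the homomorphism is linear in logarithmic coordinates. Extend it linearly to a homomorphism $\rho_i:K\to A_i^+$.

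The map $\rho=(\rho_i)_i:K\to B$ is the identity on $B$, and $v$ has kernel $B$. Therefore
$$(v,\rho):K\to\mathbb R^{T_0}\times\prod_iA_i^+$$
is an isomorphism of topological groups. Form $T$ by attaching to $T_0$, for each $i$, a probability node labeled $A_i$. Make it a child of the last node of $J_i$, or a new root if $J_i$ is empty. The dimension of $T$ is $d$.

Finally, we check addition. At rank nodes, the rule of Definition 3.3 follows from $v(x+y)=v(x)\wedge v(y)$ and F3. For the probability node $i$, put $s=x+y$. The elements $x/s$ and $y/s$ are in $O$ and have sum $1$, so
$$\rho_i(s)=\rho_i(s)\,\pi_i(x/s)+\rho_i(s)\,\pi_i(y/s).$$
By (3), the first term is $\rho_i(x)$ if $v(x)$ and $v(s)$ agree on $J_i$, and is $0$ otherwise. The same holds for the second term and $y$. On $J_i$, $v(s)$ is the lexicographic minimum of $v(x)$ and $v(y)$. This is exactly the rule of Definition 3.3. ∎

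**Theorem 5.2:** *A calculus supporting Bayesian networks is definable of dimension $d$ iff it is isomorphic to $\mathcal C_T$ for a labeled forest $T$ of dimension $d$. It is continuous of dimension $d$ iff such a forest can be chosen with no edges.*

**Proof:** The semifield $K_T$ is semialgebraic and has the dimension of $T$. If $T$ has no edges, its operations are continuous. This proves the "if" directions.

Conversely, let $\mathcal C\cong\mathcal C_K$ as in Theorem 4.1. The group $K$ is torsion-free by Lemma A.1.

Suppose that $\mathcal C$ is definable. By F2 and F1, the group $K$ with its manifold topology is $\mathbb R^d$. Apply cell decomposition to $x\mapsto1+x$ in each pair of charts. Since cells are countable unions of compact sets, $K$ is Euclidean, and Lemma A.7 applies.

Suppose that $\mathcal C$ is continuous. Then $K$ is a topological group, and it is locally Euclidean everywhere by translation. By F1, it is a Euclidean semifield. Lemma A.7 gives a forest $T$ for which addition in $K_T$ is continuous.

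If $T$ had an edge, some root $r$ would have a child $t$. Let $y$ agree with the multiplicative identity, except that $y_r=\delta$ and, if $t$ is a rank node, $y_t=-1$. If $t$ is a rank node, then $(1+y)_t$ is $0$ for $\delta>0$ and $-1$ for $\delta=0$. If $t$ is a probability node, then $(1+y)_t$ is $1$ for $\delta>0$ and $2$ for $\delta=0$. Either case contradicts continuity, so $T$ has no edges. ∎
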